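\documentclass[11pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{bm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[colorlinks, citecolor=blue, urlcolor=blue]{hyperref}
\setlist[enumerate]{label=\textnormal{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Ccal}{{\mathcal C}}
\newcommand{\Ecal}{{\mathcal E}}
\newcommand{\Lcal}{{\mathcal L}}
\newcommand{\Mcal}{{\mathcal M}}
\newcommand{\Ncal}{{\mathcal N}}
\newcommand{\Pcal}{{\mathcal P}}
\newcommand{\Xcal}{{\mathcal X}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cone}{cone}

\begin{document}

\title{Representing e-variables by least squares}
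\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Larsson, Ramdas, and Ruf described all e-variables for a hypothesis generated by an arbitrary family of measurable constraints. Their proof rests on the bipolar theorem for locally convex spaces. We prove the same theorem directly from the definitions, in a few lines. The only existence result needed is that a nonempty closed subset of $\R^n$ has a point of least norm. The method also gives short proofs of their explicit representations for finitely many constraints and for one-sided sub-$\psi$ distributions. Polar sets, the Hahn--Banach theorem, nets, and the Krein--\v{S}mulian theorem play no role in any of the three proofs.
\end{abstract}

\section{Introduction}

Let $\Pcal$ be a set of probability measures on a measurable space $\Xcal$, regarded as a null hypothesis. A measurable function $h \colon \Xcal \to [0,\infty]$ is an \emph{e-variable} for $\Pcal$ if
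\[
\int_\Xcal h \, d\mu \le 1 \quad \text{for every } \mu \in \Pcal.
\]
Rejecting when $h \ge 1/\alpha$ gives a test of level $\alpha$, and every nonrandomized test of level $\alpha$ has this form. Knowing the e-variables therefore tells us which tests are available.

Many hypotheses require each function in some family $\Phi$ to have nonpositive mean. A nonnegative function $1+g$, with $g$ a conic combination of members of $\Phi$, is then an e-variable. The main theorem of \citet[Theorem~2.2]{LRR} says that, up to domination and weak limits, there are no others. It makes no assumption on $\Xcal$, on the size of $\Phi$, or on the members of $\Phi$ beyond measurability.

This paper gives a simpler proof of that theorem. The original proof sets up a separated dual pair, computes the polar and bipolar of a cone, and applies the bipolar theorem. The approximating functions come from this last step, whose textbook proof combines Hahn--Banach separation in locally convex spaces with the identification of all weakly continuous functionals \citep[Chapter~IV]{SW}. We use none of this theory. Weak approximation only asks us to match finitely many integrals, and we do so by minimizing the sum of the squared errors. The error vector defines a signed measure, and a check of three cases for this measure shows that a nonzero error could be reduced. The complete argument is about as long as the original deduction from the bipolar theorem.

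The saving is larger for the two explicit representations that \citet{LRR} derive from their main theorem. Each of those derivations requires showing that a certain cone of functions is weakly closed. For finitely many constraints this is done with nets and nonredundant supports. For sub-$\psi$ distributions it is done by embedding the cone in the dual of a weighted space of measures and applying the Krein--\v{S}mulian theorem. (The sub-Gaussian case was raised in \citet[Section~5.3]{LRRnum}, where it was expected to need advanced functional analysis.) We bypass weak closedness: we solve finitely many inequalities at a time, and then use compactness of the parameter set.

To our knowledge, the proof in \citet{LRR} is the only earlier one for arbitrary constraints. The closest elementary work is due to Clerico. \citet{Cle24} treats finitely many continuous constraints on a closed subset of Euclidean space, starting from the case of a finite sample space. \citet[Proposition~1]{Cle26} uses finite-dimensional separation for hypotheses, on a standard Borel space, that confine the mean of an $\R^m$-valued statistic to a convex set. In both papers the constraints span a finite-dimensional space. Our tools are classical. The nearest point argument is the usual route to separation in $\R^n$ \citep[Section~16]{vNM}; it also underlies approachability \citep{Bla} and least squares proofs of Farkas' lemma \citep{Dax}. The passage from finitely many inequalities to all of them by compactness is familiar from minimax theory \citep{Fan}. All three theorems below are due to \citet{LRR}, and our contribution is to show that these tools suffice to prove them.

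\paragraph{Paper outline.}
Section~\ref{S_general} states and proves the main result, Theorem~\ref{T_main}, and depends on nothing that follows it. Sections~\ref{S_finite} and~\ref{S_psi} treat finitely many constraints and sub-$\psi$ distributions. Section~\ref{S_summary} concludes. Appendix~\ref{S_app} records two standard facts, used only in Sections~\ref{S_finite} and~\ref{S_psi}.

\paragraph{Notation.}
The real-valued measurable functions on $\Xcal$ form the space $\Lcal$. The finite signed measures, finite nonnegative measures, and probability measures form $\Mcal$, $\Mcal_+$, and $\Mcal_1$; we indicate the underlying space when it is not $\Xcal$. We write $\langle f,\mu\rangle = \int_\Xcal f\,d\mu$. A property holds $\Pcal$-quasi-surely ($\Pcal$-q.s.) if it fails only on a measurable set that is null under every $\mu \in \Pcal$. The set of finite linear combinations of elements of $\Phi$ with nonnegative coefficients is $\cone(\Phi)$. On $\R^n$ we use the Euclidean inner product $a \cdot z$ and norm $|z|$.

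\section{Hypotheses with arbitrary constraints} \label{S_general}

We work in the setting of \citet[Section~2]{LRR}.

\begin{definition}
Let $\Phi \subset \Lcal$ be nonempty. The \emph{hypothesis generated by $\Phi$} is
\[
\Pcal = \left\{\mu \in \Mcal_1 \colon \langle |g|,\mu\rangle < \infty \text{ and } \langle g,\mu\rangle \le 0 \text{ for all } g \in \Phi\right\}.
\]
It is allowed to be empty.
\end{definition}

Define the vector spaces
\begin{align*}
\Lcal^\Phi &= \{f \in \Lcal \colon \langle |f|,\mu\rangle < \infty \text{ for all } \mu \in \Pcal\}, \\
\Mcal^\Phi &= \{\mu \in \Mcal \colon \langle |f|,|\mu|\rangle < \infty \text{ for all } f \in \Lcal^\Phi\}.
\end{align*}
The first contains $\Phi$ and all indicators of measurable sets, and the second contains $\Pcal$. Consider the convex cone
\[
\Ccal = \{c \in \Lcal^\Phi \colon c \le g, \ \Pcal\text{-q.s., for some } g \in \cone(\Phi)\},
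\]
and let $\overline\Ccal$ be its closure in the weak topology $\sigma(\Lcal^\Phi,\Mcal^\Phi)$. By the definition of this topology, a function $f \in \Lcal^\Phi$ lies in $\overline\Ccal$ exactly when, for every finite list $\mu_1,\ldots,\mu_n \in \Mcal^\Phi$, the origin lies in the closure of the set of error vectors
\begin{equation} \label{eq_R}
R = \left\{ \big(\langle f-c,\mu_1\rangle, \ldots, \langle f-c,\mu_n\rangle\big) \colon c \in \Ccal \right\} \subset \R^n.
\end{equation}

\begin{theorem}[{\citealp[Theorem~2.2]{LRR}}] \label{T_main}
\leavevmode
\begin{enumerate}
\item\label{T_main_1} Let $f \in \Lcal^\Phi$. Then $\langle f,\mu\rangle \le 0$ for all $\mu \in \Pcal$ if and only if $f \in \overline\Ccal$.
\item\label{T_main_2} A measurable $h \colon \Xcal \to [0,\infty]$ is an e-variable for $\Pcal$ if and only if $h = 1+f$, $\Pcal$-q.s., for some $f \in \overline\Ccal$.
\end{enumerate}
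\end{theorem}

We state the least squares step separately, since Section~\ref{S_psi} uses it again.

\begin{lemma} \label{L_ls}
Let $R \subset \R^n$ be convex. If for each $a \in \R^n$ there is $z \in R$ with $a \cdot z \le 0$, then $0 \in \overline R$.
\end{lemma}

\begin{proof}
Let $a$ be a point of least norm in the nonempty closed convex set $\overline R$, and pick $z \in R$ with $a \cdot z \le 0$. For $t \in (0,1)$,
\[
|a|^2 \le |(1-t)a + tz|^2 \le (1-t)^2|a|^2 + t^2|z|^2.
\]
Hence $(2-t)|a|^2 \le t|z|^2$, and letting $t \downarrow 0$ gives $a = 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T_main}]
\ref{T_main_1}: Suppose that $\langle f,\mu\rangle \le 0$ for all $\mu \in \Pcal$. Then for each signed measure $\mu \in \Mcal^\Phi$ there is $c \in \Ccal$ with $\langle f-c,\mu\rangle \le 0$:
\begin{itemize}
\item if $\mu(A) < 0$ for some measurable $A$, take $c = -t\bm1_A$ with $t$ large;
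\item if $\langle g,\mu\rangle > 0$ for some $g \in \Phi$, take $c = tg$ with $t$ large;
\item otherwise $\mu$ is zero or a positive multiple of an element of $\Pcal$, and $c = 0$ works.
\end{itemize}
Given $\mu_1,\ldots,\mu_n \in \Mcal^\Phi$ and $a \in \R^n$, apply this to $\mu = \sum_i a_i\mu_i$. We obtain a point $z$ of the convex set $R$ in \eqref{eq_R} with $a \cdot z = \langle f-c,\mu\rangle \le 0$. Lemma~\ref{L_ls} gives $0 \in \overline R$, so $f \in \overline\Ccal$.

Conversely, let $f \in \overline\Ccal$ and $\mu \in \Pcal$. Then $\langle f,\mu\rangle$ is a limit of numbers $\langle c,\mu\rangle$ with $c \in \Ccal$, all of which are nonpositive.

\ref{T_main_2}: An e-variable $h$ is finite $\Pcal$-q.s., so it agrees $\Pcal$-q.s.\ with $1+f$, where $f = h\bm1_{\{h<\infty\}} - 1 \in \Lcal^\Phi$. By \ref{T_main_1}, $f \in \overline\Ccal$. Conversely, if $h = 1+f$, $\Pcal$-q.s., with $f \in \overline\Ccal$, then \ref{T_main_1} gives $\langle h,\mu\rangle \le 1$ for all $\mu \in \Pcal$.
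\end{proof}

\begin{remark}
The functions $-\bm1_A$ and $g$ are those that \citet{LRR} use to compute the polar of $\Ccal$, and Lemma~\ref{L_ls} does all the work for which they invoke duality theory. One cannot expect to avoid a step of this kind altogether: when $\Xcal$ and $\Phi$ are finite, part~\ref{T_main_1} is already a form of Farkas' lemma. The proof above shows that the general case needs no further ingredient.
\end{remark}

\section{Hypotheses with finitely many constraints} \label{S_finite}

Let $\Pcal$ be generated by $\Phi = \{g_1,\ldots,g_d\}$. In this case no limits are needed.

\begin{theorem}[{\citealp[Theorem~3.1]{LRR}}] \label{T_finite}
Let $f \in \Lcal^\Phi$. Then $\langle f,\mu\rangle \le 0$ for all $\mu \in \Pcal$ if and only if $f \le \sum_{i=1}^d \pi_i g_i$, $\Pcal$-q.s., for some $\pi \in \R^d_+$. A measurable $h \colon \Xcal \to [0,\infty]$ is an e-variable if and only if $h \le 1 + \sum_{i=1}^d \pi_i g_i$, $\Pcal$-q.s., for some $\pi \in \R^d_+$.
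\end{theorem}

As in the original proof, compactness comes from the observation that a quasi-surely nonnegative element of $\cone(\Phi)$ vanishes quasi-surely, since its mean under each $\mu \in \Pcal$ is nonpositive.

\begin{proof}
Both ``if'' statements follow by integration. The second ``only if'' statement follows from the first, applied to $h\bm1_{\{h<\infty\}} - 1$. So suppose that $\langle f,\mu\rangle \le 0$ for all $\mu \in \Pcal$.

Let $\Ncal \subset \Mcal^\Phi$ consist of the measures $\nu(\,\cdot \cap A)$ with $\nu \in \Pcal$ and $A$ measurable. For $u \in \Lcal^\Phi$, the choice $A = \{u<0\}$ shows that
\begin{equation} \label{eq_qs}
u \ge 0, \ \Pcal\text{-q.s.} \quad \Longleftrightarrow \quad \langle u,\mu\rangle \ge 0 \text{ for all } \mu \in \Ncal.
\end{equation}
Let $V$ be the span of $\Phi$, with $\Pcal$-q.s.\ equal functions identified, and fix a norm on this finite-dimensional space. Each $\mu \in \Ncal$ defines a linear functional on $V$. The cone $K \subset V$ generated by $g_1,\ldots,g_d$ is closed by Lemma~\ref{L_cone}. For finite $F \subset \Ncal$ and $\varepsilon > 0$, consider the closed set
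\[
K(F,\varepsilon) = \{g \in K \colon \langle f,\mu\rangle \le \langle g,\mu\rangle + \varepsilon \text{ for all } \mu \in F\}.
\]
It is nonempty, because Theorem~\ref{T_main} provides $c \in \Ccal$ with $\langle f-c,\mu\rangle \le \varepsilon$ for all $\mu \in F$, and $c \le g$, $\Pcal$-q.s., for some $g \in K$. The sets $K(F,\varepsilon)$ shrink as $F$ grows and $\varepsilon$ decreases, so any finitely many of them intersect.

We claim that one of them is compact. By the observation preceding the proof and \eqref{eq_qs}, the open sets $\{g \in V \colon \langle g,\mu\rangle < -\delta\}$, with $\mu \in \Ncal$ and $\delta > 0$, cover the compact set $\{g \in K \colon \|g\| = 1\}$. A finite subcover gives a finite $F_0 \subset \Ncal$ and $\delta_0 > 0$ such that each nonzero $g \in K$ satisfies $\langle g,\mu\rangle < -\delta_0\|g\|$ for some $\mu \in F_0$. Thus
\[
\delta_0 \|g\| \le 1 + \sum_{\mu \in F_0} |\langle f,\mu\rangle| \quad \text{for all } g \in K(F_0,1),
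\]
which proves the claim. Consequently some $g \in K$ lies in every $K(F,\varepsilon)$, and \eqref{eq_qs} gives $f \le g$, $\Pcal$-q.s.
\end{proof}

\begin{remark}
A reference measure is imposed by adding to $\Phi$ the indicators of its nullsets. These vanish quasi-surely for the resulting hypothesis, so they are zero in $V$, and $K$ is still generated by $g_1,\ldots,g_d$. The proof therefore also yields the representation in \citet[Theorem~3.10]{LRR}.
\end{remark}

\section{Sub-$\psi$ hypotheses} \label{S_psi}

Let $\psi \colon \R \to [0,\infty]$ be convex and lower semicontinuous with $\psi(0) = 0$. Assume that $\dom(\psi) = \{\psi < \infty\}$ is an interval with endpoints $0$ and $\lambda_{\max} \in (0,\infty]$. Such a function is continuous on $\dom(\psi)$. Following \citet[Section~4]{LRR}, we take as sample space the interval
\[
\Xcal = \{x \in \R \colon \psi^*(x) < \infty\}, \qquad \psi^*(x) = \sup_{\lambda \in \R} \{\lambda x - \psi(\lambda)\},
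\]
with its Borel sets. It contains $(-\infty,0]$. For $\lambda \in \dom(\psi)$ and $x \in \Xcal$, put
\[
h_\lambda(x) = e^{\lambda x - \psi(\lambda)},
\]
and note that $h_0 = 1$ and $h_\lambda(x) \le e^{\lambda x}$. If $\lambda_{\max} \notin \dom(\psi)$, let $h_{\lambda_{\max}}(x)$ be the limit as $\lambda \uparrow \lambda_{\max}$. This limit exists and is finite, as the exponent is concave in $\lambda$ and at most $\psi^*(x)$. For each $x \in \Xcal$, the map $\lambda \mapsto h_\lambda(x)$ is then continuous on the compact metrizable space $\Lambda = [0,\lambda_{\max}] \subset [0,\infty]$.

The \emph{one-sided sub-$\psi$ hypothesis} $\Pcal$ is generated by $\Phi = \{h_\lambda - 1 \colon \lambda \in \Lambda\}$. By Fatou's lemma, $\mu \in \Mcal_1$ belongs to $\Pcal$ as soon as $\langle h_\lambda,\mu\rangle \le 1$ for all $\lambda \in \dom(\psi)$. For $\pi \in \Mcal_+(\Lambda)$, write
\[
H_\pi(x) = \int_\Lambda h_\lambda(x)\,\pi(d\lambda).
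\]

\begin{theorem}[{\citealp[Theorem~4.3]{LRR}}] \label{T_psi}
\leavevmode
\begin{enumerate}
\item\label{T_psi_1} Let $f \in \Lcal^\Phi$. Then $\langle f,\mu\rangle \le 0$ for all $\mu \in \Pcal$ if and only if $f \le \int_\Lambda (h_\lambda - 1)\,\pi(d\lambda)$ on $\Xcal$ for some $\pi \in \Mcal_+(\Lambda)$.
\item\label{T_psi_2} A measurable $h \colon \Xcal \to [0,\infty]$ is an e-variable if and only if $h \le H_\pi$ on $\Xcal$ for some $\pi \in \Mcal_1(\Lambda)$.
\end{enumerate}
\end{theorem}

Both parts follow from the next lemma. Its proof completes a finitely supported measure to an element of $\Pcal$ by placing the missing mass far to the left. This device appears, for two-point distributions, in \citet[Lemma~4.5]{LRR}.

\begin{lemma} \label{L_psi}
Let $h \colon \Xcal \to (-\infty,\infty]$ be measurable, with $\langle h,\mu\rangle \le 1$ for all finitely supported $\mu \in \Pcal$. Suppose that $h(-y) \ge 0$ for an unbounded set of $y > 0$. Then $h \le H_\pi$ on $\Xcal$ for some $\pi \in \Mcal_1(\Lambda)$.
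\end{lemma}

\begin{proof}
We first show that every finitely supported $\nu \in \Mcal_+$ satisfies
\begin{equation} \label{eq_max}
\langle h,\nu\rangle \le m, \quad \text{where } m = \max_{\lambda \in \Lambda} \langle h_\lambda,\nu\rangle.
\end{equation}
It is enough to show that $m < 1$ implies $\langle h,\nu\rangle \le 1$, since this can be applied to $\nu/s$ for every $s > m$. So let $m<1$. Then $\nu(\Xcal) = \langle h_0,\nu\rangle < 1$, and we may define probability measures
\[
\mu_y = \nu + (1-\nu(\Xcal))\,\delta_{-y}, \qquad y > 0.
\]
Choose $y_0$ so that $\mu_{y_0}$ has negative mean. Its moment generating function $M$ has $M(0) = 1$ and $M'(0) < 0$, so $M \le 1$ on $[0,\lambda_0]$ for some $\lambda_0 > 0$. For $y \ge y_0$ and $\lambda \in \dom(\psi)$, the bound $h_\lambda(x) \le e^{\lambda x}$ gives
\[
\langle h_\lambda,\mu_y\rangle \le
\begin{cases}
M(\lambda), & \lambda \le \lambda_0, \\
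m + e^{-\lambda_0 y}, & \lambda > \lambda_0.
\end{cases}
\]
Hence $\mu_y \in \Pcal$ for all large $y$. Taking such a $y$ with $h(-y) \ge 0$, we get $\langle h,\nu\rangle \le \langle h,\mu_y\rangle \le 1$. This proves \eqref{eq_max}. The case $\nu = \delta_x$ shows that $h$ is finite.

Now fix $x_1,\ldots,x_n \in \Xcal$ and consider the convex set
\[
R = \left\{ \big(h(x_i) - H_\pi(x_i)\big)_{i=1}^n \colon \pi \in \Mcal_1(\Lambda) \right\} + \R^n_+.
\]
For each $a \in \R^n$ there is $z \in R$ with $a \cdot z \le 0$. Indeed, if some $a_j < 0$, start from any point of $R$ and increase its $j$th coordinate. Otherwise apply \eqref{eq_max} to $\nu = \sum_i a_i\delta_{x_i}$, and take $z_i = h(x_i) - h_\lambda(x_i)$ for a maximizing $\lambda$. By Lemma~\ref{L_ls}, $0 \in \overline R$. It follows that any finitely many of the sets
\[
\{\pi \in \Mcal_1(\Lambda) \colon h(x) \le H_\pi(x) + \varepsilon\}, \qquad x \in \Xcal, \ \varepsilon > 0,
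\]
intersect. These sets are closed, because $\lambda \mapsto h_\lambda(x)$ is continuous. Since $\Mcal_1(\Lambda)$ is compact (Theorem~\ref{T_compact}), some $\pi$ lies in all of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T_psi}]
By Tonelli's theorem, $\langle H_\pi,\mu\rangle \le \pi(\Lambda)$ for all $\mu \in \Pcal$ and $\pi \in \Mcal_+(\Lambda)$. This gives both ``if'' statements. Every e-variable meets the assumptions of Lemma~\ref{L_psi}, which proves \ref{T_psi_2}.

For \ref{T_psi_1}, let $f \in \Lcal^\Phi$ satisfy $\langle f,\mu\rangle \le 0$ for all $\mu \in \Pcal$. Then $f(x)$ does not tend to $-\infty$ as $x \to -\infty$. Otherwise, arguing as in \citet[Lemma~4.7]{LRR}, we could pick $x_k \le 0$ with $f(x_k) \le -2^k$. The distribution $\sum_{k \ge 1} 2^{-k}\delta_{x_k}$ would belong to $\Pcal$, since $h_\lambda \le 1$ on $(-\infty,0]$, but would not integrate $f$. So there is $r > 0$ such that $f(-y) \ge -r$ for an unbounded set of $y > 0$. Lemma~\ref{L_psi}, applied to $h = 1 + f/r$, gives $\pi \in \Mcal_1(\Lambda)$ with
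\[
f \le r(H_\pi - 1) = \int_\Lambda (h_\lambda - 1)\,(r\pi)(d\lambda). \qedhere
\]
\end{proof}

\section{Summary and further questions} \label{S_summary}

The representation of e-variables under arbitrary constraints follows from a check of three cases and a nearest point argument in $\R^n$. When the approximating functions can be confined to a compact family, the finite intersection property turns approximation into domination. This accounts for both explicit representations above.

It would be useful to identify other infinite constraint sets for which such a compact family exists. In Section~\ref{S_psi} it comes from the freedom to move mass toward $-\infty$, which is lost under two-sided bounds on the moment generating function. We have also not addressed the question in \citet[Section~9]{LRR} about infinitely many constraints whose means are allowed to equal $-\infty$.

\appendix

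\section{Two facts from convexity and topology} \label{S_app}

Both facts are classical, and neither is used in the proof of Theorem~\ref{T_main}.

\begin{lemma} \label{L_cone}
In a finite-dimensional normed space, the cone generated by finitely many vectors $v_1,\ldots,v_d$ is closed.
\end{lemma}

\begin{proof}
Write an element of the cone as $\sum_{i \in I} \pi_i v_i$ with all $\pi_i > 0$ and $I$ as small as possible. Suppose that $\sum_{i \in I} \rho_i v_i = 0$ with $\rho \ne 0$. Changing the sign of $\rho$ if necessary, we may set $t = \min\{\pi_i/\rho_i \colon \rho_i > 0\}$, and then $\pi - t\rho$ gives a shorter representation, a contradiction. The cone is therefore a finite union of cones with linearly independent generators. Each of these is closed, being the image of an orthant under an injective linear map.
\end{proof}

\begin{theorem}[{\citealp[Theorem~15.11]{AB}}] \label{T_compact}
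If $\Lambda$ is a compact metrizable space, then $\Mcal_1(\Lambda)$ is compact in the coarsest topology that makes $\pi \mapsto \int_\Lambda \varphi\,d\pi$ continuous for every continuous $\varphi \colon \Lambda \to \R$.
\end{theorem}

\end{document}
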